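\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\tU}{\tilde U}
\newcommand{\tV}{\tilde V}

\begin{document}

\title{How Much Privacy a Small Auxiliary Alphabet\\ Can Cost in Bidirectional Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A relay that forwards two bidirectional messages can add a confidential message for one of the nodes. For a broadcast channel with $k$ input letters, the known capacity-equivocation region uses a prefix random variable with about $k^2$ values. We determine how much is lost if the single-letter description may use only $k^{1+\beta}$ values, where $0<\beta<1$ and $1/\beta$ is not an integer. The loss is measured in the worst case over all channels with finite output alphabets, as $k\to\infty$. With $s=\lceil 1/\beta\rceil$, the additive rate loss tends to exactly $\log_2 s$ bits, and the fraction of the secrecy rate that can be guaranteed at unchanged bidirectional rates tends to exactly $1/s$. In particular, every exponent below two can cost a full bit, and it can also cost half of the secrecy rate. With $ck$ values, $c\geq3$ fixed, the loss is of order $\log\log k$ and the fraction is of order $1/\log k$. The same laws hold for the classical broadcast channel with confidential messages.
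\end{abstract}

% =====================================================================
\section{Introduction}

In decode-and-forward \textit{bidirectional relaying}, two nodes first deliver their messages to a relay. The relay then serves both with a single transmission, which each node decodes with the help of its own message \cite{OSBB}. The same transmission may also have to carry data for one node that the other node must not learn.

The information-theoretic treatment of such constraints goes back to Wyner \cite{Wyner} and to Csisz\'ar and K\"orner \cite{CK}. Wyrembelski and Boche \cite{WB} solved the resulting \textit{bidirectional broadcast channel (BBC) with confidential messages}. Their region has an auxiliary random variable $U$ for the bidirectional messages and a prefix random variable $V$. As in \cite{CK}, for $k$ input letters it suffices that $V$ takes $k^2+4k+3$ values. This number is the alphabet size of the confidential codebook, and it governs the dimension of the optimization problem that defines the region. Either service alone needs only $k$ values, cf.\ \cite{OSBB} and \cite[Eq.~(10)]{OU}. It is therefore natural to ask whether their combination really needs a quadratic number, at least if a small loss in rate is acceptable.

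The quadratic bound persists in later work such as \cite{WO}. For the wiretap channel, Ozel and Ulukus \cite{OU} reduce it under structural assumptions, namely for more capable and for cyclic shift symmetric channels. For the information bottleneck, which has a single auxiliary random variable, tightness of the linear bound is settled in \cite{BAC,TC} and an approximate bound is given in \cite{HW}. Salek and Smith \cite{SS} prove an accuracy-dependent lower bound for the auxiliary alphabets in their stationary formula for the broadcast channel. Additive and relative losses of mutual information under quantization are studied in \cite{KT} and \cite{BNOP}, respectively. To our knowledge, the trade-off between alphabet size and rate has not been determined for the nested auxiliary random variables of \cite{CK,WB}.

Here we determine this trade-off for the worst channel and large $k$. As a function of the exponent of the alphabet size it is a staircase, whose value we find everywhere between the exponents one and two except at the jumps. We give two constructions of channels, one for the additive and one for the relative loss. Each is matched by a reduction of the alphabet that works for every channel.\footnote{\textit{Notation:} All random variables have finite ranges, logarithms are binary, $h$ is the binary entropy function, $[n]=\{1,\dots,n\}$, and $x^+=\max\{x,0\}$. We write $P(V|U)$ for the conditional probability mass function evaluated at the random point $(U,V)$, and $P_{X|U}$ for the random distribution $P_{X|U}(\cdot|U)$. Values of probability zero are ignored.}

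% =====================================================================
\section{Bidirectional Broadcast Channel with a Restricted Prefix Alphabet}

Let $W(y_1,y_2|x)$ be a discrete memoryless broadcast channel with input alphabet $\sX$. Node $i$ decodes a bidirectional message of rate $R_i$ that is known to the other node. Node 1 also decodes a confidential message of rate $R_c$, whose equivocation rate at node 2 is $R_e$. We refer to \cite{WB} for the definition of codes.

By a \textit{chain} we mean a Markov chain $U\to V\to X\to Y_1Y_2$ whose last step is $W$. We abbreviate
\begin{gather*}
 a_i=I(U;Y_i),\qquad b=I(V;Y_1|U),\\
 e=I(V;Y_1|U)-I(V;Y_2|U).
\end{gather*}

\begin{theorem}[\cite{WB}]\label{the:known}
The capacity-equivocation region $\sC(W)$ consists of all $R=(R_c,R_e,R_1,R_2)\in\R_+^4$ such that some chain satisfies, for $i=1,2$,
\begin{equation}\label{eq:region}
 R_e\leq\min\{R_c,e\},\quad R_c+R_i\leq b+a_i,\quad R_i\leq a_i.
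\end{equation}
The secrecy capacity region $\sC^S(W)$ consists of all $(R_c,R_1,R_2)\in\R_+^3$ such that some chain satisfies $R_c\leq e$ and $R_i\leq a_i$, $i=1,2$. Chains with $|\sU|\leq|\sX|+3$ and $|\sV|\leq|\sX|^2+4|\sX|+3$ suffice.
\end{theorem}

Let $\sC_N(W)$ and $\sC_N^S(W)$ be the regions obtained from chains with $|\sV|\leq N$. The range of $U$ is not restricted, and $U$ need not be a function of $V$.

\begin{definition}\label{def:loss}
Let $N\geq k\geq2$, and let $W$ range over all channels with $|\sX|\leq k$ and arbitrary finite output alphabets. The \textit{additive loss} $\Delta(k,N)$ is the infimum of all $\delta\geq0$ such that
\[
 (R-\delta)^+\in\sC_N(W)\quad\text{for all $W$ and }R\in\sC(W),
\]
where the operation is applied to each coordinate. The \textit{retained fraction} $\rho(k,N)$ is the supremum of all $\varrho\in[0,1]$ such that
\[
 (\varrho R_c,R_1,R_2)\in\sC_N^S(W)
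\]
for all $W$ and $(R_c,R_1,R_2)\in\sC^S(W)$.
\end{definition}

The loss is nondecreasing in $k$ and nonincreasing in $N$, and the opposite holds for the fraction. Our main result is the following.

\begin{theorem}\label{the:main}
Let $s\geq2$ be an integer and $\frac1s<\beta<\frac1{s-1}$. Then
\[
 \lim_{k\to\infty}\Delta(k,k^{1+\beta})=\log s,\qquad
 \lim_{k\to\infty}\rho(k,k^{1+\beta})=\frac1s.
\]
\end{theorem}

Thus $k^{1.99}$ prefix symbols give asymptotically the same guarantees as $k^{1.51}$ symbols. For alphabets of linear size, neither a constant gap nor a constant fraction can be guaranteed.

\begin{theorem}\label{the:linear}
For every fixed $c\geq3$, as $k\to\infty$,
\[
 \Delta(k,ck)=\Theta(\log\log k),\qquad \rho(k,ck)=\Theta(1/\log k).
\]
\end{theorem}

\begin{remark}
Additional time-sharing changes neither theorem. By Carath\'eodory's theorem, a point in the convex hull of $\sC_N(W)$ or $\sC^S_N(W)$ mixes at most five chains. Appending the index of the chain to $U$ and $V$ puts it into $\sC_{5N}(W)$ or $\sC^S_{5N}(W)$.
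\end{remark}

\begin{remark}
The section $R_1=R_2$ of (\ref{eq:region}) is the region of the classical broadcast channel with confidential messages \cite{CK}. The operations in Definition~\ref{def:loss} preserve this section, and the rate tuples in both of our examples lie in it. Hence both theorems hold for that model as well.
\end{remark}

Theorems \ref{the:known} and \ref{the:main} and monotonicity in $N$ give the best exponent for every prescribed loss.

\begin{corollary}
For $\delta\geq0$, the infimum of all $\alpha>1$ with $\limsup_{k\to\infty}\Delta(k,k^\alpha)\leq\delta$ equals $1+1/\lfloor2^\delta\rfloor$. In particular, it equals $2$ for every $\delta<1$.
\end{corollary}

% =====================================================================
\section{Coding Strategies with Few Prefix Symbols}\label{sec:direct}

In this section we start from an arbitrary chain and shrink the range of $V$ in two different ways.

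\subsection{Additive Loss}

The first lemma is a form of the usual soft covering calculation, cf.\ \cite{WynerCI,Hayashi}, with lists of several sizes.

\begin{lemma}\label{lem:list}
Let $A,L,X$ be random variables with $L\in[s]$, and let $n_1,\dots,n_s$ be positive integers. Draw $C_{lj}$, $l\in[s]$, $j\in[n_l]$, from $P_A$, independently of each other and of $(A,L,X)$. Then overwrite a uniformly chosen entry of the $L$-th list with $A$. The resulting array $C$ satisfies
\[
 I(C;X)\leq\log\Big(1+\E\frac{P(X|A)}{n_LP(X)}\Big).
\]
\end{lemma}
\begin{IEEEproof}
Let $\pi$ be the law of the array before overwriting, and put $w_l(a,x)=P(a,l|x)/(n_lP(a))$. Then $P(c|x)=\pi(c)\sum_{l,j}w_l(c_{lj},x)$. By Jensen's inequality,
\[
 I(C;X)\leq\E\log\frac{P(C|X)}{\pi(C)}\leq\log\E\sum_{l,j}w_l(C_{lj},X).
\]
An entry of list $l$ that was not overwritten contributes the conditional mean $P(l|X)/n_l$, so these entries contribute at most $1$ in total. The remaining entry contributes $w_L(A,X)\leq P(X|A)/(n_LP(X))$.
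\end{IEEEproof}

Inputs that are likely given $U$ call for many values of $U$, but for few values of $V$ per value of $U$. For unlikely inputs the situation is reversed. The next strategy discloses to which of $s$ levels the input belongs, so that the two large numbers are never multiplied.

\begin{lemma}\label{lem:add}
Let $s\geq1$ be an integer and $\eta>0$. If $N\geq k$ and
\[
 N\geq5s\big(k^{1+1/s}\eta^{-2}+2k\eta^{-1}+1\big),
\]
then $\Delta(k,N)\leq\log s+2\log(1+\eta)$.
\end{lemma}
\begin{IEEEproof}
Put $\gamma=\log(1+\eta)$ and $\delta=\log s+2\gamma$. Fix a tuple $R$ and a chain that satisfy (\ref{eq:region}).

\textit{Levels.} For each $u$, rank the inputs by decreasing $P(x|u)$. Let $L$ be the least $l\in[s]$ for which the rank of $X$ under $U$ is at most $k^{l/s}$. Then
\begin{equation}\label{eq:level}
 P(X|U)\leq k^{-(L-1)/s},
\end{equation}
and $X$ takes at most $k^{l/s}$ values given $(U,L)=(u,l)$. The variables $\tU=(U,L)$ and $\tV=(U,V,L)$ define a chain with $\tilde a_i\geq a_i$ and
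\begin{align*}
 \tilde b&=I(V;Y_1|U,L)\geq b-\log s,\\
 \tilde e&=H(V|U,L,Y_2)-H(V|U,L,Y_1)\geq e-\log s.
\end{align*}

\textit{Lists.} Let $n_l=\lceil k^{1-(l-1)/s}/\eta\rceil$ and $m_l=\lceil k^{l/s}/\eta\rceil$. Generate $C$ as in Lemma~\ref{lem:list} with $A=U$. By (\ref{eq:level}) and $\E[1/P(X)]\leq k$, we have $I(C;X)\leq\gamma$.

Using fresh randomness, draw for every $(u,l)$ a list $D_{ul}$ of $m_l$ independent samples from $P_{V|U=u,L=l}$. Overwrite a uniformly chosen entry of $D_{UL}$ with $V$, and let $D$ be the collection of all these lists. Given $(\tU,C)$, the inserted sample has the same law as the one it replaces. Thus $D$ is independent of $(\tU,C)$. Lemma~\ref{lem:list} with a single list, applied under the condition $\tU=(u,l)$, gives
\[
 I(D;X|\tU=(u,l))\leq\log(1+k^{l/s}/m_l)\leq\gamma.
\]

Let $Q=(C,D)$. Since $C$ is independent of $(D,X)$ given $\tU$, we get $I(Q;X|\tU)\leq\gamma$. Moreover, $Q\to\tV\to X\to Y_1Y_2$ is a Markov chain. Consequently,
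\begin{align*}
 I(\tU;Y_i|Q)&=I(\tU;Y_i,D|C)\geq I(\tU;Y_i|C)\geq\tilde a_i-\gamma,\\
 I(\tV;Y_i|\tU,Q)&=I(\tV;Y_i|\tU)-I(Q;Y_i|\tU),
\end{align*}
where the last mutual information lies in $[0,\gamma]$.

\textit{Selection.} Conditioning on a value of $Q$ gives a chain in which $\tV$ takes at most $\sum_ln_lm_l\leq N/5$ values. The average of the vectors $(a_1,a_2,b,e)$ of these chains is a convex combination of five of them. Mix these five chains and append their index to both auxiliary variables. This yields $(U',V')$ with $|\sV'|\leq N$ and
\begin{equation}\label{eq:new}
 a_i'\geq a_i-\gamma,\quad b'+a_i'\geq b+a_i-\delta,\quad e'\geq e-\delta.
\end{equation}
If $e'<0$, then $I(V';Y_i)\geq a_i'+b'$ for both $i$. In this case we replace $U'$ by $V'$, which preserves (\ref{eq:new}) and makes $e'=0$.

Now $(R-\delta)^+$ satisfies the first and third condition of (\ref{eq:region}) for the new chain. The second condition follows from the third if $R_c\leq\delta$, and from (\ref{eq:new}) otherwise.
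\end{IEEEproof}

\subsection{Retained Fraction}

The second strategy splits $V$ into $s$ digits and keeps only the most valuable digit confidential.

\begin{lemma}\label{lem:mult}
If $s\geq1$ is an integer and $N\geq(k+2)\lceil k^{1/s}\rceil$, then $\rho(k,N)\geq1/s$.
\end{lemma}
\begin{IEEEproof}
Let $g(p)$ be the value of $H(Y_1)-H(Y_2)$ under the input distribution $p$. Every chain satisfies
\begin{equation}\label{eq:potential}
 e=\E g(P_{X|U})-\E g(P_{X|V}).
\end{equation}
Recall that a linear function on a nonempty bounded set of nonnegative vectors defined by $j$ linear equations has a maximizer with at most $j$ nonzero coordinates.

Fix a chain. For each $u$, maximize (\ref{eq:potential}) over the weights $P_{V|U=u}$, keeping the channel $P_{X|V}$ and the distribution $P_{X|U=u}$ fixed. This leaves $a_1,a_2$ unchanged and at most $k$ values of $V$ for each $u$. We may therefore assume that $V=(U,J_1,\dots,J_s)$ with $J_l\in[M]$, where $M=\lceil k^{1/s}\rceil$.

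Let $V_l=(U,J_1,\dots,J_l)$ and $V_0=U$. By (\ref{eq:potential}), the secrecy terms of the $s$ chains $V_{l-1}\to V_l\to X\to Y_1Y_2$ add up to $e$. Choose $l$ for which this term is at least $e/s$, and note that $I(V_{l-1};Y_i)\geq a_i$.

Finally, maximize this term over the law of $V_{l-1}$, keeping the conditional law of $(J_l,X)$ as well as $P_X$, $H(Y_1|V_{l-1})$, and $H(Y_2|V_{l-1})$ fixed. These are at most $k+2$ linear equations. Hence $V_{l-1}$ needs at most $k+2$ values, and $V_l$ at most $(k+2)M$.
\end{IEEEproof}

% =====================================================================
\section{Channels with the Largest Additive Loss}\label{sec:add}

We now construct channels on which the $\log s$ bits given away in Lemma~\ref{lem:add} cannot be saved. Throughout this section, the constants in $O(\cdot)$ are absolute.

\subsection{Channel Design}

Choose integers $s\geq2$ and $r\geq1$, and put
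\[
 d_j=1+(j-1)r\quad(j\in[s]),\qquad d=d_s.
\]
Choose further integers $t\geq d$ and $m\geq t^5$, so that $2\leq s\leq d\leq t$. Let $\F$ be the field with $2^t$ elements. A \textit{packet} is a column vector in $\F^m$, and $q=2^{tm}$ is the number of packets.

The input is $X=(S,F,G)$. Here $S\in[s]$ is a class, $F$ is a matrix of $d_S$ packets, and $G$ is a matrix of $d-d_S$ packets. Thus $|\sX|=sq^d$. The channel draws $K$ uniformly from $\F^{d_S}\setminus\{0\}$ and forms the linear combination $Z=FK$. With $\epsilon=t^{-2}$, it selects one of three modes independently of everything else and announces the mode to both nodes:
\[
\begin{array}{c|c|c}
 \text{probability}&\text{node 1 receives}&\text{node 2 receives}\\\hline
 \epsilon&(S,F)&(S,F)\\
 \epsilon^2&(S,G)&Z\\
 1-\epsilon-\epsilon^2&S&Z
\end{array}
\]
For any chain, put $\Gamma=I(V;S|U)-I(V;Z|U)\leq\log s$. Then
\begin{align}
 e&=(1-\epsilon)\Gamma+\epsilon^2I(V;G|U,S),\label{eq:e}\\
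 a_1&=I(U;S)+\epsilon I(U;F|S)+\epsilon^2I(U;G|S).\label{eq:a}
\end{align}
The packets $F$ are meant for the bidirectional messages and the packets $G$ for the confidential message. We measure how far a chain is from using them fully by the nonnegative \textit{deficits}
\begin{align*}
 \kappa_F&=\E[d_S]\log q-I(U;F|S),\\
 \kappa_G&=\E[d-d_S]\log q-I(V;G|U,S).
\end{align*}

\subsection{Hiding the Class}

With a large prefix alphabet, the class $S$ can be hidden from a node that knows $U$ and sees $Z$. As in subspace coding \cite{KK}, the idea is to let the information reside in the span of the packets.

\begin{lemma}\label{lem:good}
There is a tuple $(e^*,e^*,a^*,a^*)\in\sC(W)$ with
\[
 e^*+\epsilon a^*\geq\epsilon^2d\log q+(1-\epsilon)\log s-1/t.
\]
\end{lemma}
\begin{IEEEproof}
Let $U$ be a uniform $m\times d$ matrix over $\F$. Independently, let $S$ be uniform and let $G$ be uniform given $S$. Put $V=(U,S,G)$. The prefix channel draws a uniform $d\times d_S$ matrix $A$ of full column rank and sets $F=UA$.

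For every value of $V$, the vector $AK$ is uniform on $\F^d\setminus\{0\}$. Since $Z=UAK$, this gives $I(V;Z|U)=0$ and $\Gamma=\log s$. Clearly $\kappa_G=0$. Given $S$, the matrix $F$ is uniform, so that
\[
 \kappa_F=H(F|U,S)\leq H(A|S)\leq td^2\leq t^3.
\]
Finally, $a_1=\epsilon I(U;F|S)\leq a_2$ and $e\leq b$. The claim follows from (\ref{eq:e}) and (\ref{eq:a}) with $e^*=e$ and $a^*=a_1$.
\end{IEEEproof}

\subsection{Converse for Small Alphabets}

We use the following tail bound. If $\E2^{-T}\leq1$ and $\E T\leq\kappa$, then
\begin{equation}\label{eq:tail}
 \prob\{T>x\}\leq(\kappa+1)/x\qquad(x>0).
\end{equation}
Indeed, $(-T)^+\leq2^{-T}$ gives $\E T^+\leq\kappa+1$, and Markov's inequality applies.

The next lemma is the central step. To be confused with a class $j>i$, a prefix symbol of class $i$ must nearly determine $d_j$ packets of $F$, in addition to its own $d-d_i$ packets of $G$. These are at least $d+r$ packets, which is more than it can describe.

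\begin{lemma}\label{lem:key}
If a chain satisfies $|\sV|\leq q^{d+r-1/2}$ and $\kappa_F,\kappa_G\leq t^4\log t$, then $\Gamma\leq O((\log t)^2/t)$.
\end{lemma}
\begin{IEEEproof}
Replace $V$ by $(V,S)$. This preserves the Markov property and the deficits, and it changes $\Gamma$ by $H(S|U,V)-I(S;Z|U,V)\geq0$. Now $|\sV|\leq sq^{d+r-1/2}$ and
\begin{equation}\label{eq:gamma}
 \Gamma=H(S|U)-I(V;Z|U)\leq H(S|U,Z).
\end{equation}
We may assume $\Gamma>0$, so that $I(V;Z|U)\leq\log s$.

\textit{Typical values.} Let $\sigma=1/(4(d+2))$, and note that $\sigma\log q\geq t^5/8$. The list $\sL(v)=\{z:P(z|v)\geq q^{-\sigma}\}$ has at most $q^\sigma$ elements. We claim that the conditions
\begin{subequations}\label{eq:typ}
\begin{align}
 Z&\in\sL(V),\label{eq:typa}\\
 P(V|U)&\leq q^{-(d-d_S)+\sigma},\label{eq:typb}\\
 P(S,F)&\leq q^{-d_S+\sigma}\label{eq:typc}
\end{align}
\end{subequations}
hold with high probability. For (\ref{eq:typa}), apply Markov's inequality to $-\log P(Z|V)$, whose mean is
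\[
 H(Z|V)\leq H(F|V)+td\leq H(F|U,S)+td\leq\kappa_F+t^2.
\]
For (\ref{eq:typb}), apply (\ref{eq:tail}) with $x=\sigma\log q$ to
\[
 T=(d-d_S)\log q-\log\frac{P(G|U,V)}{P(G|U,S)}.
\]
Here $\E T=\kappa_G$ and $\E2^{-T}\leq\E[q^{-(d-d_S)}/P(G|U,S)]\leq1$. The ratio in $T$ equals $P(V|U,S,G)/P(V|U,S)$, which is at most $1/P(V|U)$. So $T\leq x$ implies (\ref{eq:typb}). For (\ref{eq:typc}), apply (\ref{eq:tail}) to $T=\log(q^{d_S}P(F|S))$, which has $\E T\leq\kappa_F$ and $\E2^{-T}\leq1$. The three failure probabilities add up to at most
\[
 8(3t^4\log t+t^2+2)/t^5\leq32(\log t)/t.
\]

\textit{Two couplings.} Define two laws for a tuple $(u,v,j,f,z)$ by
\begin{align*}
 \prob_0&=P_{UV}(u,v)\,P_{SFZ|U}(j,f,z|u),\\
 \prob_1&=P_{UVZ}(u,v,z)\,P_{SF|UZ}(j,f|u,z).
\end{align*}
Their ratio is $\prob_1/\prob_0=P(z|u,v)/P(z|u)$, so their relative entropy is
\begin{equation}\label{eq:kl}
 D(\prob_1\|\prob_0)=I(V;Z|U)\leq\log s.
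\end{equation}
Write $i$ for the class contained in $v$. Let $\sE$ be the event that $j>i$, that $(u,v,z)$ satisfies (\ref{eq:typa}) and (\ref{eq:typb}), and that $(j,f)$ satisfies (\ref{eq:typc}).

Under $\prob_1$, both $(u,v,z)$ and $(j,f)$ have their original laws, and $i,j$ are independent and identically distributed given $(u,z)$. With $\theta=\prob_1\{i\neq j\}$ we obtain
\begin{equation}\label{eq:p1}
 \prob_1(\sE)\geq\theta/2-32(\log t)/t.
\end{equation}

\textit{Counting.} To bound $\prob_0(\sE)$, say that $v$ \textit{covers} $f$ if the column space of $f$ is spanned by its intersection with $\sL(v)$.

If $v$ does not cover $f$, the coefficient vectors that $f$ maps into $\sL(v)$ lie in a proper subspace of $\F^{d_j}$. Under $\prob_0$ and given $(u,v,j,f)$, the packet $z$ is generated from $f$ with a uniform nonzero coefficient vector. Hence this case contributes at most $2^{-t}$ to $\prob_0(\sE)$.

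If $v$ covers $f$ and $\sL(v)$ is nonempty, as it is on $\sE$, then all columns of $f$ are linear combinations of the same $d$ elements of $\sL(v)$, with repetitions allowed. For given $(v,j)$ there are at most $q^{\sigma d}2^{td^2}$ such $f$. A triple $(v,j,f)$ that occurs in $\sE$ contributes at most
\begin{align*}
 &\sum_{u:\,\text{(\ref{eq:typb}) holds}}P(u)P(v|u)P(j,f|u)\\
 &\qquad\leq q^{-(d-d_i)+\sigma}P(j,f)\leq q^{-d-r+2\sigma},
\end{align*}
where we used (\ref{eq:typc}) and $d_j-d_i\geq r$. In total, this case contributes at most
\[
 s|\sV|\,q^{\sigma d}2^{td^2}q^{-d-r+2\sigma}\leq s^22^{td^2}q^{-1/4}\leq2^{-t},
\]
because $s\leq2^t$ and $m\geq t^5\geq4(d^2+3)$. Therefore $\prob_0(\sE)\leq2^{1-t}$.

\textit{Conclusion.} Data processing applied to (\ref{eq:kl}) and the indicator of $\sE$ gives $(t-1)\prob_1(\sE)-1\leq\log s$. Hence $\prob_1(\sE)\leq4(\log t)/t$, and (\ref{eq:p1}) yields $\theta\leq72(\log t)/t$. Under $\prob_1$, the index $j$ is a randomized estimate of $S$ from $(U,Z)$ with error probability $\theta$. By (\ref{eq:gamma}) and Fano's inequality,
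\[
 \Gamma\leq h(\theta)+\theta\log s=O((\log t)^2/t),
\]
as claimed.
\end{IEEEproof}

\begin{lemma}\label{lem:addconv}
For all parameters as above,
\[
 \Delta(sq^d,q^{d+r-1/2})\geq\log s-O((\log t)^2/t).
\]
\end{lemma}
\begin{IEEEproof}
Consider a chain with $|\sV|\leq N:=q^{d+r-1/2}$. Since $I(U,V;G|S)\leq\E[d-d_S]\log q$, we have $I(U;G|S)\leq\kappa_G$. Thus (\ref{eq:e}) and (\ref{eq:a}) give
\begin{align*}
 e+\epsilon a_1\leq{}&\epsilon^2d\log q+\epsilon\log s\\
 &+(1-\epsilon)\big[\Gamma-\epsilon^2(\kappa_F+\kappa_G)\big].
\end{align*}
If $\kappa_F+\kappa_G>t^4\log t$, the bracket is negative, since $\Gamma\leq\log s\leq\log t$. Otherwise Lemma~\ref{lem:key} applies. So every tuple in $\sC_N(W)$ satisfies
\[
 R_e+\epsilon R_1\leq\epsilon^2d\log q+O((\log t)^2/t).
\]
If $R$ is the tuple of Lemma~\ref{lem:good} and $(R-\delta)^+\in\sC_N(W)$, it follows that $(1+\epsilon)\delta\geq\log s-O((\log t)^2/t)$. Since $\epsilon\log s\leq(\log t)/t^2$, this proves the lemma.
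\end{IEEEproof}

% =====================================================================
\section{Channels with the Smallest Retained Fraction}\label{sec:mult}

To match Lemma~\ref{lem:mult}, we need a channel on which each of the $s$ digits is worth the same. We first show that the function $g$ in (\ref{eq:potential}) can essentially be prescribed.

\subsection{Channel Design}

The density argument in the next proof is the standard one for ridge functions, cf.\ \cite{LLPS}.

\begin{lemma}\label{lem:synth}
Let $\phi$ be a continuous function of the distribution on $\sX$, and let $\zeta>0$. There are $\mu>0$ and a broadcast channel with finite outputs $Y_1',Y_2'$ such that every chain satisfies $I(X;Y_1')\leq1$ and
\[
 \big|I(V;Y_1'|U)-I(V;Y_2'|U)-\mu\Phi\big|\leq\mu\zeta,
\]
where $\Phi=\E\phi(P_{X|V})-\E\phi(P_{X|U})$.
\end{lemma}
\begin{IEEEproof}
Let $\sH$ be the uniformly closed linear span of the functions $p\mapsto h(\langle w,p\rangle)$, $w\in[0,1]^{\sX}$. For $y\in\R^{\sX}$ and small $|\xi|$, it contains $h(\frac13+\xi\langle y,p\rangle)$. The $j$-th difference quotients at $\xi=0$ converge uniformly in $p$ to $h^{(j)}(\frac13)\langle y,p\rangle^j$. The factor $h^{(j)}(\frac13)$ is nonzero for $j=0,1$, and for $j\geq2$ it equals
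\[
 -\frac{(j-2)!}{\ln2}\big[(-1)^j3^{j-1}+(3/2)^{j-1}\big]\neq0.
\]
Powers of linear forms span all polynomials. By the Weierstrass theorem, $\sH$ therefore contains every continuous function.

Choose a nonempty finite sum $g(p)=\sum_jc_jh(\langle w_j,p\rangle)$ with $c_j\neq0$ and $|g+\phi|\leq\zeta/2$, and put $\mu=1/\sum_j|c_j|$. The channel draws $j$ with probability $\mu|c_j|$ and announces it to both nodes. It then draws a bit that equals $1$ with probability $w_j(X)$. This bit goes only to node 1 if $c_j>0$, and only to node 2 otherwise. Then $I(X;Y_1')\leq1$, and the difference of the two conditional mutual informations is $\mu\E[g(P_{X|U})-g(P_{X|V})]$.
\end{IEEEproof}

Now fix integers $n\geq4$, $M\geq2$, and $s\geq2$, and put $\tau=1/\log n$. Let $\sX$ be the disjoint union of two sets $\sA$ and $\sB$ of size $n$. For each integer $j$ define
\[
 \phi_j(p)=\min\Big\{1,\ \frac1\tau\max_{\sE\subseteq\sB,\,|\sE|\leq M^j}p(\sE)\Big\},
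\]
so that $\phi_j=0$ for $j<0$. Apply Lemma~\ref{lem:synth} to $\phi=\sum_{j=0}^{s-1}\phi_j$.

Let $Z=X$ if $X\in\sA$, and let $Z$ be uniform on $\sA$ otherwise. The channel $W$ has two equally likely modes, announced to both nodes. In the first, both nodes receive $Z$. In the second, node $i$ receives $Y_i'$. Every chain then satisfies
\begin{equation}\label{eq:second}
\begin{gathered}
 |2e/\mu-\Phi|\leq\zeta,\\
 I(U;Z)\leq2\min\{a_1,a_2\},\qquad 2a_1\leq I(U;Z)+1.
\end{gathered}
\end{equation}

\subsection{Converse for Small Alphabets}

The function $\phi$ is chosen so that $\Phi$ is at most the number of $M$-ary digits needed to describe $V$ given $U$.

\begin{lemma}\label{lem:digits}
Every chain satisfies
\[
 \Phi\leq\E\min\big\{s,\lceil-\log_MP(V|U)\rceil\big\}.
\]
\end{lemma}
\begin{IEEEproof}
Fix $u$ and write $p=P_{X|U=u}=\sum_v\lambda_vp_v$, where $\lambda_v=P(v|u)$ and $p_v=P_{X|V=v}$. Put $\ell_v=\lceil-\log_M\lambda_v\rceil$. For each $v$ take a maximizing set in the definition of $\phi_{j-\ell_v}(p_v)$. It has at most $\lambda_vM^j$ elements, so the union of these sets has at most $M^j$ elements. Concavity of $\min\{1,\cdot\}$ gives
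\[
 \phi_j(p)\geq\sum_v\lambda_v\phi_{j-\ell_v}(p_v).
\]
Sum over $j=0,\dots,s-1$. On the right, $\min\{s,\ell_v\}$ terms of $\phi(p_v)$ are missing, and each is at most $1$. Averaging over $u$ completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:multconv}
Let $N\geq2n$, $x>0$, and $s>2M^{s-1}/n$. Then
\[
 \rho(2n,N)\leq\frac{1+\min\{B_1,B_2\}}{s-2M^{s-1}/n},
\]
where
\[
 B_1=\frac{\log(N/n)+3}{\log M},\qquad B_2=s\Big(\frac4x+\frac{2^xN}{Mn}\Big).
\]
\end{lemma}
\begin{IEEEproof}
First let $U$ and $J$ be independent and uniform on $\sA$ and $\sB$, respectively, and put $V=(U,J)$. The prefix channel sends $X=J$ with probability $\tau$ and $X=U$ otherwise. Then $\phi(P_{X|V})=s$ and
\[
 \phi(P_{X|U})\leq\sum_{j=0}^{s-1}M^j/n\leq2M^{s-1}/n.
\]
Since $\prob\{Z\neq U\}\leq\tau$, Fano's inequality gives $I(U;Z)\geq\log n-2$. By (\ref{eq:second}), for small $\zeta$ the region $\sC^S(W)$ contains the triple
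\[
 R_c=\frac\mu2\Big(s-\frac{2M^{s-1}}n-\zeta\Big),\quad R_1=R_2=\frac{\log n-2}2.
\]

Now consider any chain with $|\sV|\leq N$ and $a_1\geq R_1$. By (\ref{eq:second}) we have $I(U;V)\geq I(U;Z)\geq\log n-3$. Hence $H(V|U)\leq\log(N/n)+3$, and Lemma~\ref{lem:digits} gives $\Phi\leq1+B_1$.

For the second bound let $T=\log n-\log(P(U|Z)/P(U))$. Then $\E T\leq3$ and $\E2^{-T}\leq\E[1/(nP(Z))]\leq1$, so $\prob\{T>x\}\leq4/x$ by (\ref{eq:tail}). If $T\leq x$, then $P(U)\leq2^xP(U|Z)/n$. Therefore
\begin{align*}
 &\prob\{P(V|U)<1/M,\ T\leq x\}\\
 &\qquad\leq\frac{2^x}{Mn}\sum_{u,v,z}P(u|z)P(z|v)\leq\frac{2^xN}{Mn}.
\end{align*}
Lemma~\ref{lem:digits} now gives $\Phi\leq1+s\,\prob\{P(V|U)<1/M\}\leq1+B_2$.

Thus $e\leq\frac\mu2(1+\min\{B_1,B_2\}+\zeta)$. Divide by $R_c$ and let $\zeta\to0$. This is allowed because $\rho$ is a worst case over all channels with at most $2n$ inputs.
\end{IEEEproof}

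% =====================================================================
\section{Proofs of the Main Results}

\begin{IEEEproof}[Proof of Theorem \ref{the:main}]
Since $\beta>1/s$, Lemma~\ref{lem:add} with any fixed $\eta>0$ and Lemma~\ref{lem:mult} apply to $N=k^{1+\beta}$ for large $k$. Letting $k\to\infty$ and then $\eta\to0$ gives $\limsup\Delta\leq\log s$ and $\liminf\rho\geq1/s$.

Since $\beta<1/(s-1)$, we can fix $r$ so large that $d=1+(s-1)r$ satisfies $\beta d<r-\frac12$. Fix $t\geq d$. Given $k$, let $m$ be the largest integer with $s2^{tmd}\leq k$, and let $q=2^{tm}$. Then $sq^d\leq k<s2^{td}q^d$. For large $k$ we thus have $m\geq t^5$ and $k^{1+\beta}\leq q^{d+r-1/2}$. Lemma~\ref{lem:addconv} and monotonicity give
\[
 \liminf_{k\to\infty}\Delta(k,k^{1+\beta})\geq\log s-O((\log t)^2/t),
\]
and we let $t\to\infty$.

Finally, fix $\beta'$ with $\beta<\beta'<1/(s-1)$. Apply Lemma~\ref{lem:multconv} with $n=\lfloor k/2\rfloor$, $M=\lceil n^{\beta'}\rceil$, and $x=\sqrt{\log n}$. Then $B_2\to0$ and $M^{s-1}/n\to0$, so $\limsup\rho\leq1/s$.
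\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{the:linear}]
Let $k$ be large and $s=\lceil\log k\rceil$, so that $k^{1/s}\leq2$. With $\eta=20s$, the alphabet size required in Lemma~\ref{lem:add} is at most $k/(40s)+k/2+5s\leq k$. Hence $\Delta(k,ck)\leq3\log\log k+O(1)$. Since $2(k+2)\leq ck$, Lemma~\ref{lem:mult} gives $\rho(k,ck)\geq1/\lceil\log k\rceil$.

For the lower bound on $\Delta$, let $t$ be the largest integer with $t2^{t^7}\leq k$, and take $r=1$ and $s=d=t$. Let $m$ be the largest integer with $t2^{t^2m}\leq k$. Then $m\geq t^5$ and $ck<ct2^{t^2}q^d\leq q^{d+1/2}$ for large $k$. Lemma~\ref{lem:addconv} gives
\[
 \Delta(k,ck)\geq\log t-o(1)=\tfrac17\log\log k-o(1).
\]

For the upper bound on $\rho$, apply Lemma~\ref{lem:multconv} with $n=\lfloor k/2\rfloor$, $M=2$, and $s=\lfloor\log n\rfloor$. Then $B_1$ is bounded and the denominator is at least $s-1$.
\end{IEEEproof}

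% =====================================================================
\section{Discussion}

We have studied how far the prefix alphabet in the capacity-equivocation region of \cite{WB} can be reduced. The exponent two is necessary even if a loss of almost one bit is tolerated. Below it, the worst-case additive and relative losses change in steps at the exponents $1+1/s$. Since each of the two services alone needs only $k$ symbols, this cost comes from offering them together.

The results concern the single-letter description, and the extremal channels depend on $k$ and $\beta$. The channels of Section~\ref{sec:add} are explicit. Those of Section~\ref{sec:mult} come from an approximation argument, so their output alphabets may be very large and their secrecy rates very small. We have not determined the limits at the jumps $\beta=1/s$ or the leading constants in Theorem~\ref{the:linear}.

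\begin{thebibliography}{16}

\bibitem{OSBB} T.~J. Oechtering, C.~Schnurr, I.~Bjelakovi\'c, and H.~Boche, ``Broadcast capacity region of two-phase bidirectional relaying,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~1, 2008.

\bibitem{Wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, 1975.

\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, 1978.

\bibitem{WB} R.~F. Wyrembelski and H.~Boche, ``How to achieve privacy in bidirectional relay networks,'' arXiv:1104.3556, 2011.

\bibitem{OU} O.~Ozel and S.~Ulukus, ``Wiretap channels: Implications of the more capable condition and cyclic shift symmetry,'' arXiv:1110.4613.

\bibitem{WO} S.~Watanabe and Y.~Oohama, ``Broadcast channels with confidential messages by randomness constrained stochastic encoder,'' arXiv:1201.6468.

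\bibitem{BAC} E.~Benger, S.~Asoodeh, and J.~Chen, ``The cardinality bound on the information bottleneck representations is tight,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2023, pp.~1478--1483.

\bibitem{TC} D.~Tang and J.~Chen, ``On the cardinality of optimal representations in the binary-source information bottleneck,'' arXiv:2610.06627.

\bibitem{HW} C.~Hirche and A.~Winter, ``An alphabet-size bound for the information bottleneck function,'' arXiv:2611.30697.

\bibitem{SS} F.~Salek and G.~Smith, ``A single-letter characterization of the broadcast channel capacity region,'' arXiv:2612.20853.

\bibitem{KT} A.~Kartowsky and I.~Tal, ``Greedy-merge degrading has optimal power-law,'' arXiv:1703.04923.

\bibitem{BNOP} A.~Bhatt, B.~Nazer, O.~Ordentlich, and Y.~Polyanskiy, ``Information-distilling quantizers,'' arXiv:1812.03031.

\bibitem{WynerCI} A.~D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, 1975.

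\bibitem{Hayashi} M.~Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, 2006.

\bibitem{KK} R.~K\"otter and F.~R. Kschischang, ``Coding for errors and erasures in random network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~8, 2008.

\bibitem{LLPS} M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken, ``Multilayer feedforward networks with a nonpolynomial activation function can approximate any function,'' \emph{Neural Networks}, vol.~6, no.~6, 1993.

\end{thebibliography}

\end{document}
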